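# Tight Memory Bounds for Compositional Abstractions of Rings of Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the worst-case memory, in bits per component, of complete compositional finite abstractions of directed rings of discrete-time switched subsystems. The subsystems have two modes, dwell-time $k_d$, dimension at most $n$, and scalar inputs and outputs. They start at rest and satisfy a contraction-type small-gain condition. For a small precision $\varepsilon$, let $L=\lceil\log_2(1/\varepsilon)\rceil$, $\tau=\min\{k_d,L\}$, and $H=(L/\tau)\log_2(2\tau)$. The grid construction of Swikir and Zamani uses about $nL$ bits. We show that the optimum is $\Theta(L\min\{n,\sqrt H\})$ for linear subsystems in which the mode enters additively, and $\Theta(L\min\{n,H\})$ for nonlinear ones. If each component must also be accurate in isolation and on its internal signals, as local alternating simulation functions demand, the optimum is $\Theta(L\min\{n,L\})$. In particular, for the linear class with fixed dwell-time and unrestricted dimension, the optimal number of states per component is $\exp\Theta(\log^{3/2}(1/\varepsilon))$. Finally, a road traffic model shows that, for fixed $n$ and $k_d$, the exponent in the grid size $\varepsilon^{-n}$ cannot be lowered.

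## 1. Introduction

Finite abstractions reduce controller synthesis for switched systems to problems on finite automata [1]. Their usefulness is limited by their number of states. The complete abstractions of incrementally stable switched systems in [2] are built on a grid, and have order $\varepsilon^{-n}$ states in dimension $n$ at precision $\varepsilon$.

For a single switched system, the dependence on $n$ can be avoided. The work in [3] uses recent mode sequences as abstract states. Under exponential contraction, their number is polynomial in $1/\varepsilon$, with an exponent independent of the dimension. This idea was extended to stochastic switched systems in [4] and to sequences of quantized inputs in [5]. These results are all monolithic.

Compositional constructions for networks of control systems are given in [6, 7]. Swikir and Zamani [8] treat networks of switched subsystems with dwell-time. They grid each subsystem, relate it to its grid by an alternating simulation function, and combine these functions under a small-gain condition. Further compositional results appear in [9] and, for stochastic networks, in [10]. One may hope to combine [3] with [8] and obtain components of polynomial size in every dimension, at least under slow switching. We are not aware of earlier lower bounds that address this question.

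The main contribution of this work is to determine how far the construction in [8] can be improved on directed rings, the topology of its case study. We consider contracting two-mode subsystems that start at rest and have scalar inputs and outputs. We call a subsystem *affine* if it is linear and the mode enters additively, as in that case study. Let

$$L=\lceil\log(1/\varepsilon)\rceil,\qquad \tau=\min\{k_d,L\},\qquad H=\frac{L}{\tau}\log(2\tau).$$

Up to a constant factor, $H$ is the number of bits in $L$ steps of one switching signal. It satisfies $\log(2L)\le H\le L$. For unrestricted dimension, Theorem 7 and Proposition 9 give the following worst-case numbers of bits per subsystem.

| Abstraction | any $k_d$ | $k_d=1$ | $k_d\ge L$ |
|---|---|---|---|
| monolithic, as in [3] | $O(H)$ | $O(L)$ | $O(\log L)$ |
| compositional, affine ring | $\Theta(L\sqrt H)$ | $\Theta(L^{3/2})$ | $\Theta(L\sqrt{\log L})$ |
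| compositional, nonlinear ring | $\Theta(LH)$ | $\Theta(L^2)$ | $\Theta(L\log L)$ |
| modular (certified locally, as in [8]) | $\Theta(L^2)$ | $\Theta(L^2)$ | $\Theta(L^2)$ |

Hence no dwell-time gives components of polynomial size uniformly in the dimension. On the other hand, affine rings have compositional abstractions whose worst-case size is superpolynomially smaller than local certificates allow. We also obtain the dependence on $n$: for affine rings, the memory of the grid has optimal order exactly when $n=O(\sqrt H)$. For linear subsystems with mode-dependent matrices, we only know that the answer lies between the second and third rows.

Several ideas are borrowed. Moving partial sums come from systolic convolution [11], and a square-root balance of a similar kind occurs in hyper-systolic algorithms [12]. Counting states in a cone of dependence goes back to Cole [13], and our nonlinear lower bound uses Shannon's counting method [14]. The order $L^2$ is familiar as the metric entropy of exponentially decaying impulse responses [15]. The Appendix collects the notation.

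## 2. Preliminaries

### 2.1. Rings of Discrete-Time Switched Subsystems

We work with the following subclass of the systems in [8].

**Definition 1.** A *subsystem* $\Sigma_i$ of dimension $n_i$ has state set $\mathbb X_i=[-1,1]^{n_i}$, mode set $\{0,1\}$, and dynamics

$$x_i(k+1)=f_{i,p_i(k)}(x_i(k),w_i(k)),\qquad y_i(k)=h_i(x_i(k)),$$

where $f_{i,p}:\mathbb X_i\times[-1,1]\to\mathbb X_i$. Besides the external output map $h_i:\mathbb X_i\to[-1,1]$, it has an internal output map $g_i:\mathbb X_i\to[-1,1]$. It is *affine* if $f_{i,p}(x,w)=A_ix+D_iw+B_ip$ and $g_i,h_i$ are linear.

**Definition 2.** A *ring* consists of $N\ge2$ subsystems, not necessarily identical, with $w_i=g_{i-1}(x_{i-1})$ and $x_i(0)=0$. Indices are taken modulo $N$. A switching signal is *admissible* if, for each $i$, one has $p_i(k)=0$ for $k<k_d$ and the switching instants of $p_i$ are at least $k_d$ apart. All signals are extended by zero to negative times.

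Throughout, $\kappa,\rho>0$ are fixed with $\lambda:=\kappa+\rho<1$, and all rings satisfy the next assumption.

**Assumption 3.** The maps $g_i,h_i$ are $1$-Lipschitz and vanish at $0$, $f_{i,0}(0,0)=0$, and

$$\|f_{i,p}(x,w)-f_{i,p}(x',w')\|\le\kappa\|x-x'\|+\rho|w-w'|.$$

Thus $\|x-x'\|$ is a common incremental input-to-state Lyapunov function. Since $\rho/(1-\kappa)<1$, the small-gain condition of [8] holds as well.

## 3. Compositional and Modular Abstractions

In this section, we define the abstractions under study and state the main result.

**Definition 4.** A *compositional $\varepsilon$-abstraction* of a ring consists, for each $i$, of finite sets $\hat{\mathbb X}_i,\hat{\mathbb W}_i$, an initial state, and maps

$$\hat f_{i,p}:\hat{\mathbb X}_i\times\hat{\mathbb W}_i\to\hat{\mathbb X}_i,\qquad \hat g_i:\hat{\mathbb X}_i\to\hat{\mathbb W}_{i+1},\qquad \hat h_i:\hat{\mathbb X}_i\to\mathbb R.$$

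These components $\hat\Sigma_i$ are interconnected by $\hat w_i=\hat g_{i-1}(\hat x_{i-1})$. We require $|y_i(k)-\hat y_i(k)|\le\varepsilon$ for all $i$, all $k$, and all admissible switching signals. The *memory* of the abstraction is $\max_i\log|\hat{\mathbb X}_i|$.

A component may depend on the whole ring, and it may pass its entire state to its successor.

**Definition 5.** A compositional $\varepsilon$-abstraction is *modular* if $\hat{\mathbb W}_i\subset[-1,1]$ and the following hold for all $i$.

- **(M1)** In the ring, $|w_i(k)-\hat w_i(k)|\le\varepsilon$ for all $k$ and all admissible switching signals.
- **(M2)** When $\Sigma_i$ and $\hat\Sigma_i$ are run in isolation, with the same admissible $p_i$ and the same arbitrary input sequence in $\hat{\mathbb W}_i$, their external outputs differ by at most $\varepsilon$.

These are the guarantees that the method of [8] gives for deterministic components with related initial states. A local alternating simulation function dominates the mismatch of both internal and external outputs. Its decay inequality with $w=\hat w$ yields a bound of type (M2), and the small-gain theorem yields one of type (M1).

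**Remark 6.** Determinism is no restriction for complete abstractions: if all runs of a non-deterministic abstraction are $\varepsilon$-accurate, one may fix a successor for each local transition. Accuracy of only some run would be vacuous, since $O(1/\varepsilon)$ output values with all transitions allowed achieve it.

The mode and the dwell-time counter multiply each local state count in [8] by $2k_d$. We omit this factor throughout. If the concrete ring starts away from rest, the error at time $k$ is at most $\varepsilon+\lambda^k$.

Let $S_{\rm nl}(\varepsilon,n,k_d)$ be the supremum, over all rings with all $n_i\le n$, of the least memory of a compositional $\varepsilon$-abstraction. Define $S_{\rm aff}$ by allowing only affine rings, and $S_{\rm mod}$ by allowing all rings but only modular abstractions. Then $S_{\rm aff}\le S_{\rm nl}\le S_{\rm mod}$.

**Theorem 7.** *There is $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and all $n,k_d\ge1$,*

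$$S_{\rm aff}=\Theta\big(L\min\{n,\sqrt H\}\big),\qquad S_{\rm nl}=\Theta\big(L\min\{n,H\}\big),\qquad S_{\rm mod}=\Theta\big(L\min\{n,L\}\big).$$

*Here $\varepsilon_0$ and the implied constants depend only on $\kappa,\rho$. The lower bound on $S_{\rm mod}$ is attained by affine rings. Moreover, for fixed $n$ and $k_d$, all three quantities equal $(1+o(1))nL$ as $\varepsilon\to0$.*

The upper bounds are proved in Section 4, the lower bounds in Section 5, and the last assertion in Section 6.

## 4. Construction of Finite Abstractions

Let $K=O(L)$ be the least integer with $\lambda^K\le\varepsilon/2$. Let $\mathcal P\subseteq\{0,1\}^K$ be the set of words whose changes of letter are at least $k_d$ apart. For $j\in[0;K-1]$, put

$$\pi_{i,j}(k)=\big(p_{i-j}(k-j-K),\dots,p_{i-j}(k-j-1)\big)\in\mathcal P.$$

These are the latest $K$ modes of $\Sigma_{i-j}$ that can have reached $\Sigma_i$ by time $k$. Note that

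$$\pi_{i,j}(k+1)=\pi_{i-1,j-1}(k)\qquad(j\ge1).\tag{1}$$

**Lemma 8.** *One has $\log|\mathcal P|=O(H)$. There are maps $\Phi_i:\mathcal P^K\to[-1,1]$ such that, under every admissible signal,*

$$\big|y_i(k)-\Phi_i(\pi_{i,0}(k),\dots,\pi_{i,K-1}(k))\big|\le\varepsilon/2.$$

*For an affine ring, $\Phi_i(\pi_0,\dots,\pi_{K-1})=\sum_j\phi_{i,j}(\pi_j)$, where $|\phi_{i,j}|\le1$ and $\phi_{i,j}(0)=0$.*

*Proof.* Any $\tau$ consecutive positions contain at most one change of letter. Hence $|\mathcal P|\le2(\tau+1)^{\lceil K/\tau\rceil}$, which gives the first claim.

Fix $i$ and $k$. Set $\chi_j(0)=0$ for $j\in[0;K]$ and, for $j+t\le K-1$,

$$\chi_j(t+1)=f_{i-j,\,p_{i-j}(k-K+t)}\big(\chi_j(t),\,g_{i-j-1}(\chi_{j+1}(t))\big).$$

The mode used here is letter number $j+t+1$ of $\pi_{i,j}(k)$. So $\Phi_i:=h_i(\chi_0(K))$ defines a function of $K$ arbitrary words that does not depend on $k$. The true states $x_{i-j}(k-K+t)$ obey the same recursion, from initial values of norm at most $1$. By induction they are within $\lambda^t$ of $\chi_j(t)$, which proves the estimate.

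For an affine ring, $\Phi_i$ is linear in the letters. Take $\phi_{i,j}(\pi)$ to be its value when word $j$ is $\pi$ and all other words are zero. ∎

The next proposition records what follows by adapting the known constructions of [8], [5], and [3].

**Proposition 9.** *Every ring with all $n_i\le n$ has:*

- (a) *a modular $\varepsilon$-abstraction with memory at most $n(L+O(1))$;*
- (b) *a modular $\varepsilon$-abstraction with memory $O(L^2)$;*
- (c) *a compositional $\varepsilon$-abstraction with memory $O(LH)$;*
- (d) *a single deterministic automaton with $2^{O(NH)}$ states that reads all modes and reproduces all $y_i$ within $\varepsilon$.*

*Proof.* Let $\eta=(1-\lambda)\varepsilon/4$. Rounding is toward zero, to multiples of $\eta$.

(a) Round the state after each step, and use $g_i,h_i$ on the grid. There are at most $(1+2/\eta)^n$ states. Both in the ring and in isolation, the largest state error $E$ obeys $E(k+1)\le\lambda E(k)+\eta$. Hence $E\le\varepsilon$.

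(b) Take $\hat{\mathbb W}_i=\eta\mathbb Z\cap[-1,1]$ and $K'=O(L)$ with $\kappa^{K'}\le\eta$. Component $i$ stores the last $K'$ pairs $(p_i,\hat w_i)$, initially zero. Let $\tilde x_i$ be the state of $\Sigma_i$ that these pairs produce from the origin. The component outputs $h_i(\tilde x_i)$ and the rounding of $g_i(\tilde x_i)$.

Let $\bar x_i$ be the state of $\Sigma_i$ driven by the entire sequence $(p_i,\hat w_i)$. Then $\|\bar x_i-\tilde x_i\|\le\eta$, which gives (M2). In the ring, $E=\max_i\|x_i-\bar x_i\|$ satisfies $|w_i-\hat w_i|\le E+2\eta$, and so $E(k+1)\le\lambda E(k)+2\eta$. Thus $E\le\varepsilon/2$, and all output errors are at most $E+2\eta\le\varepsilon$.

(c) Store all words $\pi_{i,j}(k)$ in component $i$. Update $\pi_{i,0}$ from $p_i$ and the other words by (1), and output $\Phi_i$.

(d) Store $\pi_{i,0}(k)$ for all $i$. These words contain every mode used in the recursion of Lemma 8. ∎

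In (c), each word is stored $K$ times along the ring. For affine rings, it suffices to store it at every $r$-th position and to serve the positions in between by partial sums.

**Theorem 10.** *Every affine ring, of any dimensions, has a compositional $\varepsilon$-abstraction with memory $O(L\sqrt H)$.*

*Proof.* Let $r=\lceil\sqrt H\rceil$. Let $\hat\phi_{i,j}$ be $\phi_{i,j}$ rounded toward zero to a multiple of $\varepsilon/(2K)$. Below, $j$ ranges over $[0;K-1]$. At time $k$, component $i$ stores:

- the bits $\ell_{i,j}(k)=p_{i-j}(k-j-1)$, for all $j$;
- the words $\pi_{i,j}(k)$, for those $j$ divisible by $r$;
- for $m\in[0;r-1]$, the numbers
$$\sigma_{i,m}(k)=\sum_{j:\ (j\bmod r)\ge m}\hat\phi_{i+m,j}\big(\pi_{i,j-m}(k)\big).$$

All entries are initially zero, and the internal output is the whole state.

We check that the state can be updated locally. First, $\ell_{i,0}(k+1)=p_i(k)$, and $\ell_{i,j}(k+1)=\ell_{i-1,j-1}(k)$ for $j\ge1$. Next, a stored word $\pi_{i,j}$ is updated by dropping its first letter and appending $\ell_{i,j}(k+1)$. Finally, with $\sigma_{i,r}:=0$, identity (1) gives

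$$\sigma_{i,m}(k+1)=\sigma_{i-1,m+1}(k)+\sum_{j:\ (j\bmod r)=m}\hat\phi_{i+m,j}\big(\pi_{i,j-m}(k+1)\big).$$

In the last sum $r$ divides $j-m$, so only stored words occur. Transitions that never occur under admissible signals are defined arbitrarily.

The external output is $\sigma_{i,0}(k)=\sum_j\hat\phi_{i,j}(\pi_{i,j}(k))$. By Lemma 8, its error is at most $\varepsilon/2+K\cdot\varepsilon/(2K)=\varepsilon$. Each $\sigma_{i,m}$ is a multiple of $\varepsilon/(2K)$ in $[-K,K]$. Therefore the memory is at most

$$K+\lceil K/r\rceil\log|\mathcal P|+r\log(1+4K^2/\varepsilon)=O(LH/r+rL)=O(L\sqrt H).\qquad∎$$

## 5. Optimality Results

In this section, we construct rings, depending on $\varepsilon$, that match the upper bounds. Let $a=\min\{2^{-10},\kappa/2,\rho\}$, and let $T$ be the largest power of two with

$$a^{10T}\ge\varepsilon.\tag{2}$$

Choose $\varepsilon_0$ so that $T\ge16$. Then $T=\Theta(L)$ and $100T\le L$. Let $\nu\le T$ be the least power of two with $\nu\ge\max\{2,\min\{k_d,T\}\}$, and put

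$$H_0=(T/\nu)\log\nu,\qquad J=2T.$$

Since $\nu=\Theta(\tau)$, we have $H_0=\Theta(H)$. Also $1\le H_0\le T$.

In all examples $g_N=0$, so $w_1=0$, although an abstraction may still use this edge. Unspecified outputs and modes are zero. In each real coordinate update, the absolute coefficients of the state sum to at most $2a$, and those of $w_i$ and $p_i$ are at most $a$. Hence the cubes are invariant and Assumption 3 holds.

The simplest example is the *scalar chain*

$$v_i^+=a(w_i+p_i),\qquad g_i=h_i=v_i.\tag{3}$$

Let each $p_i$ take an arbitrary constant value from time $k_d$ on. For $i\ge T$, we get $v_i(k_d+T)=\sum_{j<T}a^{j+1}p_{i-j}$. This takes $2^T$ values at mutual distance at least $a^T/2>2\varepsilon$. So component $i$ needs at least $T$ bits.

### 5.1. Sending Information under a Dwell-Time Constraint

A single subsystem switches rarely, but $J$ subsystems can take turns. The next lemma uses them to send $M$ bits per step, and packs $T$ such steps into $M$ real numbers.

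**Lemma 11.** *Let $M\in[1;H_0]$. There are integers $\beta_1,\dots,\beta_J\in[0;2^{8M}]$ and a set $\mathcal U$ of $2^{MT}$ messages $u=(u_1,\dots,u_J)$, with $u_s:\mathbb Z\to\{0,1\}$, such that:*

- (i) *each $u_s$ vanishes for $t\le-T$, is constant for $t\ge0$, and has switching instants at least $k_d$ apart;*
- (ii) *with $\xi(t)=\sum_s\beta_s\big(u_s(t)-u_s(t-1)\big)$ and*
$$Z_c(u)=\sum_{0\le j<T,\ j\equiv c\ (\mathrm{mod}\ M)}a^j\xi(-j),\qquad c\in\mathbb Z/M\mathbb Z,$$
*the vectors $Z(u)\in\mathbb R^M$ are at distance at least $a^T$ from each other and from $0$.*

*Proof.* Put $b=\min\{M,\log\nu\}$, $q=\lceil M/b\rceil$, and $\Lambda=2^{b+1}$. Then $q\le T/\nu$, $M\le bq\le2M$, and $\Lambda$ divides $2\nu$. Choose $q$ disjoint groups of $2\nu$ indices in $[1;J]$. In group $\gamma\in[0;q-1]$, assign each digit $d\in[1;\Lambda]$ to $2\nu/\Lambda$ indices, and give these the weight $\beta_s=d(4\Lambda)^\gamma$. The remaining weights and signals are zero.

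At each time $t\in[-T+1;0]$, flip exactly one signal in each group, chosen among those not flipped in the preceding $\nu-1$ steps. This respects the dwell-time: either $\nu\ge k_d$, or $\nu=T$ and no signal flips twice.

More than half of each group is always available, so at least $\Lambda/2=2^b$ different digits are available in it. Thus, after any history, we can retain $2^M$ choices with distinct digit vectors $(d_0,\dots,d_{q-1})$. This defines $2^{MT}$ messages satisfying (i).

For $t\in[-T+1;0]$, we have $\xi(t)=\sum_\gamma\pm d_\gamma(4\Lambda)^\gamma$. The integers in $[-\Lambda;\Lambda]$ are distinct modulo $4\Lambda$, so $\xi(t)$ is nonzero and determines the digit vector. Moreover,

$$2|\xi(t)|\le(4\Lambda)^q=2^{(b+3)q}\le2^{8M}.$$

Let $\xi'$ belong to another message, or be the zero sequence. Take the least $j\in[0;T-1]$ with $\xi(-j)\ne\xi'(-j)$. The coordinates $c\equiv j$ of the two vectors differ by at least

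$$a^j\Big(1-2^{8M}\frac{a^M}{1-a^M}\Big)\ge\frac{a^j}{2}\ge a^T.\qquad∎$$

To send a message, we use subsystems with two coordinates $(v_i,e_i)$:

$$v_i^+=a(w_i+\theta_ip_i-e_i),\qquad e_i^+=\theta_ip_i,\qquad g_i=v_i.\tag{4}$$

Here $\theta_s=a^s2^{-8M}\beta_s$ for $s\in[1;J]$, and $\theta_{i+J}=\theta_i$. Put $k_0=k_d+T$. Message $u$ corresponds to the admissible signal with $p_s(k)=u_s(k-k_0-s)$ for $s\le J$ and $p_i=0$ for $i>J$. Since $e_i(k)=\theta_ip_i(k-1)$, induction on $i$ gives

$$v_i(k_0+i+1+t)=a^{i+1}2^{-8M}\sum_{s\le\min\{i,J\}}\beta_s\big(u_s(t)-u_s(t-1)\big).$$

Consequently,

$$w_i(k_0+i+t)=a^i2^{-8M}\xi(t)\qquad(J<i\le N,\ t\in\mathbb Z).\tag{5}$$

### 5.2. Affine Rings

We now let $r$ subsystems reveal all $M=r^2$ coordinates of $Z(u)$, each during $r$ steps. In any abstraction, these outputs are determined by the states of only $2r-1$ components. The resulting bound holds for the average component as well as the largest.

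**Theorem 12.** *Let $\varepsilon\le\varepsilon_0$, $n,k_d\ge1$, and $N\ge L$. There is an affine ring of $N$ subsystems of dimension at most $n$ all of whose compositional $\varepsilon$-abstractions satisfy*

$$\frac1N\sum_{i=1}^N\log|\hat{\mathbb X}_i|=\Omega\big(L\min\{n,\sqrt H\}\big).$$

*Proof.* For $n\le3$, use (3). Otherwise, put

$$r=\min\{\lfloor n/2\rfloor-1,\lfloor\sqrt{H_0}\rfloor\},\qquad M=r^2,\qquad \omega=\exp(2\pi\sqrt{-1}/r).$$

Every subsystem consists of (4) and $r$ complex coordinates, each stored as two real ones:

$$z_{i,0}^+=a(w_i+\omega^iz_{i,r-1}),\qquad z_{i,j}^+=az_{i,j-1}\quad(1\le j<r).$$

Its external output is $y_i=\frac12(\operatorname{Re}z_{i,0}+\operatorname{Im}z_{i,0})$, and its dimension is $2r+2\le n$. Solving the recursion gives

$$z_{i,0}(k+1)=a\sum_{m\ge0}a^{mr}\omega^{im}\,w_i(k-mr).\tag{6}$$

We claim that every interval $I^*=[i_0-r+1;i_0+r-1]\subseteq[J+1;N]$ satisfies

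$$\sum_{i\in I^*}\log|\hat{\mathbb X}_i|\ge r^2T.\tag{7}$$

Suppose first that $\min I^*\le2J$, and let $I=[i_0;i_0+r-1]$.

*The outputs separate the messages.* Take $i\in I$ and $t\in[0;r-1]$. Insert (5) into (6), substitute $j=mr-t$, and group the terms by $l=m\bmod r$. Since $\xi$ vanishes outside $[-T+1;0]$, we obtain

$$y_i(k_0+i+1+t)=\tfrac12a^{i+1+t}2^{-8M}\sum_{l=0}^{r-1}C_{il}\,Z_{lr-t}(u),\tag{8}$$

where $C_{il}=\cos(2\pi il/r)+\sin(2\pi il/r)$ is the discrete Hartley matrix. One has

$$C_{il}C_{il'}=\cos\frac{2\pi i(l-l')}{r}+\sin\frac{2\pi i(l+l')}{r},$$

and $I$ is a full residue system modulo $r$. Hence $C^\top C=rI_r$, and $\|Cz\|\ge\|Cz\|_2/\sqrt r=\|z\|_2\ge\|z\|$.

The indices $lr-t$ cover all residues modulo $M$. Also $i+1+t\le2J+3r\le7T$ and $2^{-8M}\ge a^T$. By Lemma 11 and (2), any two messages make one of the outputs (8) differ by at least $\frac12a^{9T}>2\varepsilon$.

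*Few components determine these outputs.* Let $k_1=k_0+i_0+1$. The time in (8) is $k_1+(i-i_0+t)$. In an abstraction, information moves by at most one position per step. So $\hat y_i$ at that time is determined by the states at time $k_1$, and the later modes, of components $i_0-t,\dots,i$. These components lie in $I^*$, and their modes are zero for every message. Hence distinct messages give distinct tuples $(\hat x_i(k_1))_{i\in I^*}$, which proves (7).

For any other $I^*$, send the messages from the last block $[(m-1)J+1;mJ]$ that precedes it. Earlier subsystems stay at rest. The same proof applies after a shift of indices, which only permutes the rows of $C$.

Since $N\ge100T$, there are at least $N/(4r)$ disjoint intervals $I^*$. Summing (7) over them gives an average of at least $rT/4$ bits. ∎

For $n\ge\sqrt H$, the product of the component sizes is therefore $2^{\Omega(NL\sqrt H)}$. The same ring has a monolithic abstraction with $2^{O(NH)}$ states, by Proposition 9(d).

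### 5.3. Nonlinear Rings and Modular Abstractions

A single nonlinear output map is enough to remove the square root.

**Theorem 13.** *For $\varepsilon\le\varepsilon_0$, one has $S_{\rm nl}=\Omega(L\min\{n,H\})$.*

*Proof.* For $n=1$, use (3). Otherwise, let $M=\min\{n,H_0\}$ and $N=J+1$. The first $J$ subsystems are given by (4). The last one has the real coordinates

$$z_0^+=a(w_N+z_{M-1}),\qquad z_c^+=az_{c-1}\quad(1\le c<M).$$

By (5), its state at time $k_2=k_0+N+1$ is $z(u)=a^{N+1}2^{-8M}Z(u)$. These points are at distance at least $a^{6T}>2\varepsilon$ from each other and from $0$.

For $\mathcal V\subseteq\mathcal U$, let $h_N$ be the distance to the set $\{0\}\cup\{z(u):u\in\mathcal V\}$. This map satisfies Assumption 3. Every compositional $\varepsilon$-abstraction of the resulting ring satisfies

$$\mathcal V=\{u\in\mathcal U:\hat y_N(k_2)\le\varepsilon\}.$$

Suppose each of these $2^{|\mathcal U|}$ rings has an abstraction with at most $Q$ states per component. We may assume that all state sets are $[1;Q]$ and that entire states are passed on. Then $\mathcal V$ is determined by:

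- $N$ transition tables, with $Q^{2Q^2}$ choices each;
- $N$ initial states;
- the subset of $[1;Q]$ on which $\hat h_N\le\varepsilon$.

Taking logarithms gives

$$2^{MT}\le N(2Q^2+1)\log Q+Q\le(8T+4)Q^3.$$

Since $T\ge16$, it follows that $\log Q\ge MT/6$. ∎

A modular component gains nothing from the dwell-time, because it must handle input sequences that the ring never produces.

**Proposition 14.** *For $\varepsilon\le\varepsilon_0$ and $n,k_d\ge1$, there is an affine ring with all $n_i\le n$ whose modular $\varepsilon$-abstractions all have memory $\Omega(L\min\{n,L\})$.*

*Proof.* Let $N=T+1$ and $M=\min\{n,T\}$. The first $T$ subsystems are given by (3). The last one is the delay line

$$z_0^+=aw_N,\qquad z_c^+=az_{c-1}\quad(1\le c<M),\qquad y_N=z_{M-1},$$

so that $y_N(k+M)=a^Mw_N(k)$. By (M1), the set $\hat{\mathbb W}_N$ contains $2^T$ points at mutual distance at least $a^T/2-2\varepsilon\ge a^T/4$.

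Drive the last subsystem in isolation by any word of $M$ such points, followed by a fixed point of this set forever. Two distinct words give outputs that differ by at least $a^{2T}/4>2\varepsilon$ at some time $k\ge M$. By (M2), they lead to distinct abstract states at time $M$. Hence $|\hat{\mathbb X}_N|\ge2^{MT}$. ∎

## 6. Case Study

The bounds above fix the exponent of $1/\varepsilon$ only up to a constant factor. For fixed $n$ and $k_d$, a road model similar to the one in [8] gives the exact exponent.

The road has $R$ links of $n$ cells each. In every step, a fraction $a$ of the vehicles in a cell stays, a fraction $a$ moves on, and the rest leave. Any positive $a\le\min\{\kappa/2,\rho,1/4\}$ will do here. With $M=nR$, the densities obey

$$z^+=Az+Dw,\qquad D=[a;0;\dots;0],$$

where $A\in\mathbb R^{M\times M}$ has $a$ on its diagonal and subdiagonal, and zeros elsewhere. Each link is a subsystem. Its internal and external outputs are the density of its last cell, except that $g_N=0$ as before.

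The road is fed by $J'=bk_d+n$ scalar subsystems whose modes are traffic lights:

$$v_s^+=a\big(w_s+a^s2^{-b}\beta_sp_s\big),\qquad g_s=v_s.$$

The first $bk_d$ of them form $k_d$ banks, each with the weights $\beta_s=1,2,\dots,2^{b-1}$. The last $n$ have weight zero.

**Theorem 15.** *For all $n,k_d,R\ge1$, there are $b$ and $c>0$ such that, for every $\varepsilon>0$, every compositional $\varepsilon$-abstraction of this affine ring has a component with at least $c\,\varepsilon^{-nR/(R+n)}$ states.*

*Proof.* The matrix $\mathcal C=[D,AD,\dots,A^{M-1}D]$ is triangular and invertible. The matrix $F=\mathcal C^{-1}A^M\mathcal C$ is invertible, and $F^m\to0$ as $m\to\infty$. Choose an integer $\Gamma\ge\|F^{-1}\|$, and then $b$ with $2^b>2\Gamma$.

*Reachable states.* Take arbitrary integers $\zeta(0),\dots,\zeta(mM-1)\in[0;2\Gamma]$, and let $\zeta$ vanish elsewhere. Let the signals $u_s$ of bank $t\bmod k_d$ hold the binary digits of $\zeta(t)$ during $[t;t+k_d-1]$. Put $p_s(k)=u_s(k-k_d-s)$, and keep all other modes at zero. This signal is admissible. As in (5), the input of the first link at time $k_d+J'+1+t$ is

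$$c_0\sum_{l<k_d}\zeta(t-l),\qquad c_0=a^{J'+1}2^{-b}.$$

Let $k_*$ be the time right after the input with $t=mM+k_d-2$ has been applied. Then

$$z(k_*)=G\sum_{l<m}F^ld_l,\qquad G=c_0(I_M+A+\dots+A^{k_d-1})\,\mathcal C,\tag{9}$$

where the vectors $d_l\in[0;2\Gamma]^M$ list the values of $\zeta$ in reverse order and are arbitrary. The matrix $G$ is invertible and independent of $m$.

Let $U=[-\Gamma,\Gamma]^M$. Every $x\in U$ can be written as $d+Fx'$, where $d\in U$ is a nearest integer vector and $x'=F^{-1}(x-d)\in U$. By iteration, the sums $\sum_{l<m}F^ld_l$ with $d_l\in[-\Gamma;\Gamma]^M$ come within $\Gamma\|F^m\|$ of every point of $U$. The sums in (9) form a translate of this set.

*Observed states.* For $t<n$, the output of a link at time $k_*+t$ is a linear combination of its last $t+1$ cells at time $k_*$. The earliest of these cells has coefficient $a^t$. So the $M$ outputs of the links during $[k_*;k_*+n-1]$ equal $\mathcal Oz(k_*)$ for an invertible matrix $\mathcal O$.

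Put $c_1=3\|(\mathcal OG)^{-1}\|$. Choose at least $(\Gamma/(c_1\varepsilon))^M$ points of $U$ at mutual distance at least $2c_1\varepsilon$, and take $m$ with $\Gamma\|F^m\|\le c_1\varepsilon/2$. We obtain as many admissible signals whose output vectors are at mutual distance at least $3\varepsilon$.

The corresponding abstract outputs are determined by the states, at time $k_*$, of the components of the $R$ links and of the $n$ subsystems before them. All these have mode zero. The product of their $R+n$ state counts is therefore at least $(\Gamma/(c_1\varepsilon))^{nR}$, and the claim follows. ∎

Since $R$ is arbitrary, $\liminf_{\varepsilon\to0}S_{\rm aff}/L\ge n$. Proposition 9(a) gives $S_{\rm mod}\le n(L+O(1))$, and this completes the proof of Theorem 7. Thus the exponent $n$ of the grid in [8] is optimal for every fixed dwell-time, even though each link reports only one density and the road is initially empty.

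## Appendix

### Notation

Logarithms are to base $2$. For integers $i\le j$, we write $[i;j]=\{i,\dots,j\}$, and $j\bmod r$ is the remainder in $[0;r-1]$. Sums over $l<m$ start at $l=0$. The symbol $\|\cdot\|$ stands for the infinity norm and its induced matrix norm, $\|\cdot\|_2$ for the Euclidean norm, and $I_r$ for the $r\times r$ identity matrix. Distances and Lipschitz constants refer to the infinity norm. A finite set $X$ has $|X|$ elements, and $x^+$ abbreviates $x(k+1)$. A switching instant of a signal $p$ is a time $k$ with $p(k)\ne p(k-1)$. The constants in $O$, $\Omega$, and $\Theta$ depend only on $\kappa$ and $\rho$, unless other parameters are declared fixed.
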